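# Density Free Convergence Proof for the Uniform Kernel Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the theorem of Comaniciu and Meer that, for a finite data set, the Epanechnikov density estimates converge along the mean shift procedure with uniform kernel. Earlier proofs show that the density increases at each step. The new argument adds up one table of squared distances in two ways, and needs no kernel formula, auxiliary function or passage to a limit. It directly yields the known stronger conclusion that the procedure stops after finitely many steps, in any dimension and from any initial location.

**Keywords:** Convergence; Double counting; Epanechnikov kernel; Finite termination; Mean shift procedure

## 1. INTRODUCTION

In nonparametric cluster analysis, the dense regions of a feature space are often located by moving a spherical window repeatedly to the average of the data points it contains. This is the *mean shift* procedure with uniform kernel [1,2]. Since each step can both gain and lose data points, it is not obvious that the window ever settles.

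Comaniciu and Meer [3, Theorem 1] proved that, for any finite data set, the Epanechnikov density estimates at the successive window centres form a convergent sequence. Their proof was later extended to kernels with a convex, decreasing profile [4], and recast as *bound optimisation* [5]. The latter form [6–8] is the simplest proof known to us. That the window stops after finitely many steps was remarked in [4], and proved by Huang et al. [6] (for a slightly modified procedure) and by Razakarivony and Barrau [7]. All these arguments first establish that the density estimate increases.

This paper shows that the density can be left out. With finite data some window centre must recur, and a double count shows that a recurring centre is a fixed point. Only the proof is claimed to be new. The device of excluding a cycle by summing around it is borrowed from the study of symmetric threshold networks, by Goles and Olivos [9], Poljak and Sůra [10], and Poljak and Turzík [11]. We are not aware of an earlier application to the mean shift.

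In section 2 the procedure is defined. The earlier proofs are reviewed in section 3, the new proof is given in section 4, and the two approaches are compared in section 5.

## 2. DENSITY ESTIMATE AND MEAN SHIFT

Let $X_1,\ldots,X_n$ be points in $R^d$, not necessarily distinct, and let $h>0$. The *window* $S_h(x)$ is the Euclidean ball of radius $h$ and centre $x$. The windows may be taken all open or all closed. The density estimate with the Epanechnikov kernel is

$$\hat f(x)=c\sum_{i=1}^{n}\max\left(h^2-\|X_i-x\|^2,\,0\right),\qquad c=\frac{d+2}{2nc_dh^{d+2}} \tag{1}$$

where $c_d$ is the volume of the unit ball.

Starting from any $Y_1\in R^d$, the mean shift procedure with uniform kernel generates the locations

$$Y_{k+1}=\frac{1}{n_k}\sum_{X_i\in S_h(Y_k)}X_i \tag{2}$$

where $n_k$ counts the data points in $S_h(Y_k)$. If the window is empty, we set $Y_{k+1}=Y_k$.

We use the classical least squares property of the mean

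$$\sum_{X_i\in S_h(Y_k)}\|X_i-Y_k\|^2=\sum_{X_i\in S_h(Y_k)}\|X_i-Y_{k+1}\|^2+n_k\|Y_{k+1}-Y_k\|^2 \tag{3}$$

To verify it, square $X_i-Y_k=(X_i-Y_{k+1})+(Y_{k+1}-Y_k)$ and sum over the window. The cross terms add up to zero by Eq. (2).

## 3. PROOFS BASED ON DENSITY ASCENT

Two techniques have been used to show that $\hat f(Y_k)$ increases. The original one [3] splits the window $S_h(Y_k)$ into the part retained by the next window and the part left behind, and bounds the two contributions separately.

The second technique [5–8] builds from the kernel, at each step, a quadratic function $Q_k$. One checks that $Q_k$ agrees with $\hat f$ at $Y_k$, that it nowhere exceeds $\hat f$, and that it is maximised at $Y_{k+1}$. Then

$$\hat f(Y_k)=Q_k(Y_k)\le Q_k(Y_{k+1})\le \hat f(Y_{k+1}) \tag{4}$$

In both cases the proof ends by observing that $\hat f$ is bounded and that a bounded monotonic sequence converges. This settles the density values. The convergence of the locations is deduced from it by a further argument [6,7].

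## 4. MEAN SHIFT CONVERGENCE

The following theorem contains Theorem 1 of [3], which is its last sentence.

**Theorem 1.** For any finite data set in $R^d$, any radius $h>0$ and any initial location, the locations $\{Y_k\}_{k=1,2,\ldots}$ of the mean shift procedure with uniform kernel are constant from some index on. In particular, the sequence of Epanechnikov density estimates $\{\hat f(Y_k)\}_{k=1,2,\ldots}$ is convergent.

*Proof:* Every location is either $Y_1$ or the mean of one of the finitely many subsets of the data. Hence $Y_a=Y_b$ for some $a<b$.

Tabulate the numbers $\|X_i-Y_k\|^2$, with a row for each $i$ and a column for each $k=a,\ldots,b-1$. Mark the entries for which $X_i\in S_h(Y_k)$. Now move every mark one column to the right, those in the last column going to the first. Since $Y_b=Y_a$, a mark on $\|X_i-Y_k\|^2$ always lands on $\|X_i-Y_{k+1}\|^2$. Consider the total of the marked entries.

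*By rows*, the total has not decreased, because in each row the marks were on the smallest entries, and they now occupy equally many entries of that row.

*By columns*, Eq. (3) shows that the total has decreased by $\sum_{k=a}^{b-1}n_k\|Y_{k+1}-Y_k\|^2$.

This sum of nonnegative terms is therefore zero, which gives $Y_{a+1}=Y_a$. Thus $Y_a$ is a fixed point, and $Y_k=Y_a$ and $\hat f(Y_k)=\hat f(Y_a)$ for all $k\ge a$. ∎

## 5. DISCUSSION

Table 1 lists what each approach requires. The bound optimisation proof is already short, and the simplification lies in what has to be constructed and verified rather than in the number of lines.

**Table 1.** Ingredients of the two proofs

| | Bound optimisation [5–8] | Section 4 |
|---|---|---|
| Property of the mean | Least squares | Least squares |
| Formula of the kernel | Needed | Not used |
| Auxiliary function | $Q_k$, shown to touch $\hat f$ and to lie below it | None |
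| Other facts | $\hat f$ is bounded; bounded monotonic sequences converge | Some location recurs; the smallest entries have the smallest sum |
| Direct conclusion | The density values increase and converge | The locations, and so the density values, become constant |

A proof by ascent must start from the right function, that is, from the knowledge that the Epanechnikov kernel is the *shadow* of the uniform kernel [2]. The proof in section 4 uses only the definition of the procedure, and each part of that definition serves one purpose. The finiteness of the data provides the recurring location, the spherical window provides the row count, and the averaging provides the column count. The row count is the most elementary case of the rearrangement inequality [12, chap. X], and an instance of cyclic monotonicity [13, sect. 24].

The argument does not give convergence for smooth kernels, whose locations are not confined to a finite set; see [8] for that case. Like the theorem in [3], it does not assert that the final location is a mode, which can fail when a data point lies on the boundary of the last window [6].

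Finally, the proof in [3] passes through the strict increase of the density estimates. This intermediate result is no longer needed. For completeness it is derived in the appendix, by the known argument, which remains the direct route when the ascent itself is of interest.

## References

1. Fukunaga K, Hostetler LD. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans Info Theory 1975;21:32–40
2. Cheng Y. Mean shift, mode seeking, and clustering. IEEE Trans Pattern Anal Machine Intell 1995;17:790–799
3. Comaniciu D, Meer P. Distribution free decomposition of multivariate data. Pattern Analysis & Applications 1999;2:22–30
4. Comaniciu D, Meer P. Mean shift: a robust approach toward feature space analysis. IEEE Trans Pattern Anal Machine Intell 2002;24:603–619
5. Fashing M, Tomasi C. Mean shift is a bound optimization. IEEE Trans Pattern Anal Machine Intell 2005;27:471–474
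6. Huang K, Fu X, Sidiropoulos ND. On convergence of Epanechnikov mean shift. Proc AAAI Conf on Artificial Intelligence, 2018; arXiv:1711.07441
7. Razakarivony S, Barrau A. Generalized mean shift with triangular kernel profile. arXiv:2001.02165, 2020
8. Yamasaki R, Tanaka T. Convergence analysis of mean shift. arXiv:2305.08463, 2023
9. Goles E, Olivos J. Comportement périodique des fonctions à seuil binaires et applications. Discrete Applied Mathematics 1981;3:93–105
10. Poljak S, Sůra M. On periodical behaviour in societies with symmetric influences. Combinatorica 1983;3:119–121
11. Poljak S, Turzík D. On an application of convexity to discrete systems. Discrete Applied Mathematics 1986;13:27–32
12. Hardy GH, Littlewood JE, Pólya G. Inequalities, Cambridge University Press, 1952
13. Rockafellar RT. Convex Analysis, Princeton University Press, 1970

## APPENDIX

We recover the lower bound of [3] on the gain in density, following the bound optimisation argument [5,6]. The result is not used in the proof of Theorem 1. Define

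$$Q_k(x)=c\sum_{X_i\in S_h(Y_k)}\left(h^2-\|X_i-x\|^2\right) \tag{A1}$$

Each term in Eq. (A1) is at most the corresponding term in Eq. (1), and the remaining terms in Eq. (1) are nonnegative. Hence $Q_k\le\hat f$. At $x=Y_k$ the corresponding terms are equal and the remaining ones vanish, so $Q_k(Y_k)=\hat f(Y_k)$. Using Eq. (3), we obtain

$$\hat f(Y_{k+1})\ \ge\ Q_k(Y_{k+1})\ =\ \hat f(Y_k)+c\,n_k\|Y_{k+1}-Y_k\|^2 \tag{A2}$$

If $Y_{k+1}\ne Y_k$, then $n_k\ge1$ and the density estimate strictly increases.
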